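# Polynomial-time approximation of robust Nash equilibria with Euclidean strategy uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a game with a fixed number of players and nonnegative nominal costs, in which each player has at most $m$ pure strategies and knows the opponents' mixed strategies only up to a Euclidean distance $\sigma\in(0,1]$. We show that, for every fixed $\sigma$, a robust Nash equilibrium can be approximated with relative error $\varepsilon$ and an exponentially small additive error in polynomial time for each fixed $\varepsilon$. This holds for convex quadratic games, and for all finite games when the perceived strategies are probability vectors. The cost data may have ellipsoidal uncertainty as well. For two-person quadratic games with exactly known costs, we obtain the running time $(m/\sigma\varepsilon)^{O(1/(\sigma^2\varepsilon))}$, up to a polynomial factor. Under the exponential time hypothesis for PPAD, we prove that the exponent for this class is nearly optimal both in $\sigma$ and in $\varepsilon$.

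**Keywords.** robust Nash equilibrium, Euclidean uncertainty, approximation scheme, PPAD

## 1 Introduction

A robust Nash equilibrium is a profile at which every player minimizes his worst cost over given uncertainty sets. The concept is due to Aghassi and Bertsimas [1] and to Hayashi, Yamashita and Fukushima [12]. Nishimura, Hayashi and Fukushima [17] studied quadratic games in which both the cost matrices and the opponents' strategies range over Euclidean balls. In search of a tractable formulation, they reduced the equilibrium problem to a semidefinite complementarity problem, and they left ellipsoidal uncertainty open.

A complementarity formulation gives no bound on the running time, and the known facts about games without uncertainty are discouraging. Finding a Nash equilibrium is PPAD-complete [5, 6]. For bimatrix games with entries in $[0,1]$ and a fixed error, Lipton, Markakis and Mehta [15] gave an $m^{O(\log m)}$ algorithm. Rubinstein [18] showed that this is essentially optimal under the exponential time hypothesis (ETH) for PPAD [2].

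For robust equilibria, Lanzetti et al. [14] proved membership in PPAD under optimal transport uncertainty, and Gangwani and Sinha [10] obtained quasi-polynomial schemes for several risk measures. Polynomial algorithms are known for related concepts when risk aversion and bounded rationality exceed a threshold [16], or when deviations are required to be spread out [7].

In this paper, we show that Euclidean uncertainty in the opponents' strategies removes the quasi-polynomial barrier, however small its fixed radius $\sigma$ is. Assume that the nominal costs are nonnegative.

1. For a fixed number of players, there is an approximation scheme with exponent $O((\sigma\varepsilon)^{-2})$ (Theorem 3.1). It covers the model of [17] and its ellipsoidal extension. It also covers every finite game, provided that the uncertainty sets are intersected with the simplex.
2. For two-person quadratic games with exactly known costs, including bimatrix games, the exponent improves to $O(\sigma^{-2}\varepsilon^{-1})$ (Theorem 3.2).
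3. Under ETH for PPAD, neither $\sigma^{-2}$ nor $\varepsilon^{-1}$ can be replaced by a smaller power for this class (Theorem 4.4 and Corollary 4.5). The hard instances have large quadratic terms, so this bound is not claimed for bimatrix games.

To our knowledge, no polynomial approximation scheme for arbitrary finite games was known for this solution concept.

The enumeration of sparse strategies is a standard device [15]. Barman [3] used it in $\ell_p$ norms for sparse games, and Deligkas, Fearnley and Spirakis [8] used it for games whose costs are Lipschitz in all strategies. We make no such assumption, because taking the worst case itself makes a cost insensitive to the opponents' strategies. The lower bound borrows the path construction of Hirsch, Papadimitriou and Vavasis [13] and the use of local, encoded states from [18]. Where [18] needs holographic proofs, we use a linear programming relaxation of a code, in the spirit of [9].

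Section 2 states the problem and two lemmas. Section 3 gives the algorithms, Section 4 proves the lower bound, and Section 5 lists open questions.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is the vector of ones. The encoding length of a game is denoted by $|\mathcal G|$, and all input data are rational.

## 2 Preliminaries

### 2.1 Approximate robust Nash equilibria

Player $i\in\{1,\dots,N\}$ chooses a point of the simplex $S_i\subset\mathbb R^{m_i}$, and $m:=\max_i m_i$. His cost $f_i^u(z,y)$ depends on his own strategy $z$, on the opponents' strategies $y=(y^j)_{j\ne i}$, and on a parameter $u\in U_i$.

**Assumption A.** *The set $U_i$ is a product of at most $N$ Euclidean unit balls, and the costs have one of the forms*

$$\text{(Q)}\quad f_i^u(z,y)=\tfrac12z^\top Q_iz+\sum_{j\ne i}z^\top A_{ij}(u)y^j,$$

$$\text{(F)}\quad f_i^u(z,y)=\sum_{k_1,\dots,k_N}T_i(u)_{k_1\cdots k_N}\,z_{k_i}\prod_{j\ne i}y^j_{k_j}.$$

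*Here $Q_i\succeq0$, and $A_{ij}(u)$ and $T_i(u)$ are affine in $u$. The nominal cost $f_i^0$ is nonnegative at all profiles of mixed strategies.*

**Assumption B.** *The uncertainty sets for the strategies are*
$$X_{ij}(x^j):=\{y\in Y_j\mid\|y-x^j\|\le\sigma_{ij}\},$$
*where $\sigma_{ij}\ge\sigma$ for some $\sigma\in(0,1]$. Either $Y_j=\{y\mid\mathbf 1^\top y=1\}$ for all $j$ (free sets), or $Y_j=S_j$ for all $j$ (truncated sets). In case* (F) *the sets are truncated.*

The model of [17] is case (Q) with free sets, one Frobenius ball for each $A_{ij}$, and $Q_i=A_{ii}+\rho_{ii}I$. Case (F) is an arbitrary finite game. We call the costs *exact* if they do not depend on $u$. The worst cost is

$$\tilde f_i(z,x^{-i}):=\max\{f_i^u(z,y)\mid u\in U_i,\ y^j\in X_{ij}(x^j)\ (j\ne i)\}.$$

**Definition 2.1.** A profile $x$ is an *$(\varepsilon,\tau)$-equilibrium* if
$$\tilde f_i(x^i,x^{-i})\le(1+\varepsilon)\min_{z\in S_i}\tilde f_i(z,x^{-i})+\tau\qquad(i=1,\dots,N).$$

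The $(0,0)$-equilibria are the robust Nash equilibria. If all cost entries lie in $[0,1]$ in a finite game with truncated sets, then no player can gain more than $\varepsilon+\tau$ at an $(\varepsilon,\tau)$-equilibrium.

### 2.2 Rounding and sensitivity to the radius

A mixed strategy is *$k$-uniform* if its entries are multiples of $1/k$. Each player has at most $m^k$ such strategies.

**Lemma 2.2.** *For every mixed strategy $y$ and every vector $c$, there is a $k$-uniform strategy $q$ with $\|q-y\|^2\le2/k$ and $c^\top q\ge c^\top y$.*

*Proof.* Order the coordinates so that $c_1\ge c_2\ge\cdots$. Obtain the partial sums of $q$ by rounding those of $y$ up to multiples of $1/k$. Summation by parts gives $c^\top(q-y)\ge0$. Moreover, $\|q-y\|^2\le\|q-y\|_\infty\|q-y\|_1\le2/k$. □

Let $F_i(z,y;r)$ be the worst cost when every radius $\sigma_{ij}$ is replaced by $r\sigma_{ij}$. Put $\nu:=2$ in case (Q) and $\nu:=2(N-1)$ in case (F).

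**Lemma 2.3.** *Let $z\in S_i$, and let $y$ and $p$ be profiles of mixed strategies of the opponents.*

(a) *If $\|y^j-p^j\|\le\theta\sigma$ for all $j\neq i$, then $F_i(z,y;r)\le F_i(z,p;r+\theta)$.*

(b) *If $0<r\le r'$, then $0\le F_i(z,y;r)\le F_i(z,y;r')\le(r'/r)^\nu F_i(z,y;r)$.*

*Proof.* Part (a) is the triangle inequality, and only the last inequality of (b) needs an argument. Write $F(r)$ for $F_i(z,y;r)$, put $\lambda:=r/r'$, and let $(u,\hat y)$ attain $F(r')$.

Since $f_i^u+f_i^{-u}=2f_i^0$, we have $f_i^u(z,y)\ge-f_i^{-u}(z,y)\ge-F(r)$. In case (Q), the cost is affine in the opponents' profile. Evaluating it at $(1-\lambda)y+\lambda\hat y$ gives
$$F(r)\ge\lambda F(r')-(1-\lambda)F(r).$$
Hence $F(r')\le\lambda^{-1}(2-\lambda)F(r)\le\lambda^{-2}F(r)$.

In case (F), apply this argument to one opponent's radius at a time. The sets are truncated, so nonnegativity is used only at mixed strategies. □

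The lemma shows that $\tilde f_i$ is continuous. It is also convex in $z$, so a robust Nash equilibrium exists [17, Theorem 2.2].

## 3 Approximation schemes

All convex programs and convex–concave saddle problems below can be solved by the ellipsoid method [11], in time polynomial in their size and in the number of accurate bits.

### 3.1 Uncertain costs and uncertain strategies

**Theorem 3.1.** *Suppose that Assumptions A and B hold and that $N$ is fixed. For $\varepsilon,\tau\in(0,1]$, an $(\varepsilon,\tau)$-equilibrium can be computed in time*
$$m^{O(N\nu^2/(\sigma\varepsilon)^2)}\operatorname{poly}(|\mathcal G|,\log(1/\tau)).$$
*Within the same time, one can compute a list of $(\varepsilon,\tau)$-equilibria with the following property. For every robust Nash equilibrium $\bar x$, some listed $x$ satisfies $\|x^i-\bar x^i\|\le\varepsilon\sigma$ and $\tilde f_i(x)\le(1+\varepsilon)\tilde f_i(\bar x)+\tau$ for all $i$.*

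*Proof.* Put
$$\theta:=\frac{\varepsilon}{16\nu},\qquad k:=\Big\lceil\frac2{(\theta\sigma)^2}\Big\rceil,\qquad\kappa:=(1-2\theta)^{-\nu}.$$
Then $\kappa^4\le(1-\varepsilon/2)^{-1}\le1+\varepsilon$. For each $k$-uniform profile $p$, we first construct a computable convex function $G_i(\cdot,p)$ with
$$F_i(z,p^{-i};1)\le G_i(z,p)\le F_i(z,p^{-i};1+\theta).\tag{3.1}$$

For free sets, take $G_i(z,p):=\tilde f_i(z,p^{-i})$. This is the maximum of a quadratic function over a product of at most $2N-1$ balls. Bienstock [4] showed that a quadratic program with a fixed number of quadratic constraints, one of them strictly convex, can be solved to $b$ bits of feasibility and optimality in time polynomial in its size and $b$. His result applies after adding a redundant ball constraint.

For truncated sets, let $G_i(z,p)$ be the maximum of $\max_uf_i^u(z,q)$ over the $k$-uniform profiles $q$ with $\|q^j-p^j\|\le(1+\theta)\sigma_{ij}$ for all $j\ne i$. For each $q$, the maximum over $u$ is the nominal cost plus at most $N$ norms of linear functions of $z$. The upper bound in (3.1) is clear. For the lower bound, take a worst case $(u,\hat y)$ and round the $\hat y^j$ one after another by Lemma 2.2, without decreasing $f_i^u$.

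By (3.1) and Lemma 2.3, every profile $x$ with $\|x^j-p^j\|\le\theta\sigma$ for all $j$ satisfies
$$\kappa^{-1}\tilde f_i(z,x^{-i})\le G_i(z,p)\le\kappa\tilde f_i(z,x^{-i})\qquad(z\in S_i).\tag{3.2}$$

Put $\tau':=\tau/9$. For each $p$ and $i$, the algorithm computes:

- a $\tau'$-minimizer $x^i$ of $G_i(\cdot,p)$ on $\{z\in S_i\mid\|z-p^i\|\le\theta\sigma\}$;
- numbers $a_i$ and $b_i$ within $\tau'$ of $G_i(x^i,p)$ and $\min_{S_i}G_i(\cdot,p)$, respectively.

It lists $x$ if $a_i\le\kappa^2b_i+4\tau'$ for all $i$. For a listed $x$, (3.2) gives
$$\tilde f_i(x)\le\kappa\big(\kappa^2\min G_i(\cdot,p)+7\tau'\big)\le\kappa^4\min\tilde f_i(\cdot,x^{-i})+\tau.$$
So $x$ is an $(\varepsilon,\tau)$-equilibrium.

Now let $\bar x$ be a robust Nash equilibrium. By Lemma 2.2, some $p$ has $\|\bar x^j-p^j\|\le\theta\sigma$ for all $j$. Applying (3.2) to $\bar x$ gives $G_i(\bar x^i,p)\le\kappa^2\min G_i(\cdot,p)$, so the profile $x$ computed for this $p$ is listed. It satisfies $\|x^i-\bar x^i\|\le2\theta\sigma$ and $\tilde f_i(x)\le\kappa^2\tilde f_i(\bar x)+\tau$. There are at most $m^{Nk}$ choices of $p$, and of $q$, which gives the running time. □

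### 3.2 A smaller exponent for exact costs

The preceding proof locates each strategy to within $O(\sigma\varepsilon)$. For exact costs, the curvature of the ball makes $O(\sigma\sqrt\varepsilon)$ sufficient, provided that we also guess a multiplier. As in [16], we treat the worst case as the choice of a penalized adversary.

**Theorem 3.2.** *Suppose that Assumptions A and B hold with $N=2$, exact costs of the form* (Q), *and $\sigma_{12}=\sigma_{21}=\sigma$. For $\varepsilon,\tau\in(0,1]$, an $(\varepsilon,\tau)$-equilibrium can be computed in time*
$$(m/\sigma\varepsilon)^{O(1/(\sigma^2\varepsilon))}\operatorname{poly}(|\mathcal G|,\log(1/\tau)).$$

*Proof.* Add $\tau$ to both costs. It then suffices to find an $(\varepsilon,0)$-equilibrium. Write $j:=3-i$. For free sets, replace $Y_j$ by its intersection with the ball of radius 2 about the origin, which does not change $X_{ij}$.

Since $f_i(z,\cdot)$ is affine and nonnegative on $S_j$, shrinking $\hat y$ toward $y$ shows that
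$$f_i(z,\hat y)\le\max\{1,\|\hat y-y\|/\sigma\}\,\tilde f_i(z,y)\qquad(y\in S_j,\ \hat y\in Y_j).\tag{3.3}$$
Scale $f_i$ so that $V_i:=\min_{S_i}\max_{Y_j}f_i$ lies in $[1/2,1]$. As $\|\hat y-y\|\le3$, every worst cost is then at least $\sigma/6$. Put
$$\theta:=\varepsilon/12,\qquad\delta:=\sigma\sqrt\theta,\qquad\mu:=\theta\sigma/6,\qquad\bar\lambda:=4/\sigma^2.$$
For a vector $p^j$ and a number $\lambda_i\in[\mu,\bar\lambda]$, let $(x^i,\hat y^j)$ be the unique saddle point on $S_i\times Y_j$ of
$$f_i(z,y)+\frac\mu2\|z\|^2-\frac{\lambda_i}2\|y-p^j\|^2.\tag{3.4}$$
Thus $(p^1,p^2,\lambda_1,\lambda_2)$ determines a profile $x$. Put $d_i:=\|\hat y^j-x^j\|$ and $v_i:=f_i(x^i,\hat y^j)$.

*Step 1: a sufficient condition.* We claim that $x$ is an $(\varepsilon/2,0)$-equilibrium if, for both players,
$$\|x^j-p^j\|\le\delta,\qquad d_i\le(1+\theta)\sigma,\qquad\text{and either }d_i\ge(1-\theta)\sigma\text{ or }\lambda_i\le2\mu.\tag{3.5}$$
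Let $f^*:=\min\tilde f_i(\cdot,x^j)$, so that $\mu\le\theta f^*$. Optimality of $x^i$ in (3.4) gives
$$v_i\le\min_{z\in S_i}f_i(z,\hat y^j)+\mu/2.\tag{3.6}$$
By (3.3), it follows that $v_i\le(1+\frac32\theta)f^*$.

Optimality of $\hat y^j$ gives $f_i(x^i,y)-v_i\le\lambda_i\langle\hat y^j-p^j,y-\hat y^j\rangle$ for $y\in Y_j$. Moreover,
$$2\langle\hat y^j-x^j,y-\hat y^j\rangle=\|y-x^j\|^2-d_i^2-\|y-\hat y^j\|^2,$$
$$2\langle x^j-p^j,y-\hat y^j\rangle\le\delta^2+\|y-\hat y^j\|^2.$$
Hence $f_i(x^i,y)-v_i\le\frac{\lambda_i}2(\|y-x^j\|^2-d_i^2+\delta^2)$. Taking first $y=x^j$ and then the worst $y\in X_{ij}(x^j)$, we obtain
$$\frac{\lambda_i}2(d_i^2-\delta^2)\le v_i,\qquad\tilde f_i(x)\le v_i+\frac{\lambda_i}2(\sigma^2-d_i^2+\delta^2).\tag{3.7}$$
If $\lambda_i\le2\mu$, then $\tilde f_i(x)\le v_i+2\mu$. If $d_i\ge(1-\theta)\sigma$, then (3.7) gives $\tilde f_i(x)\le v_i/(1-3\theta)$. In both cases $\tilde f_i(x)\le(1+6\theta)f^*$, which proves the claim.

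*Step 2: a sparse solution exists.* Let $k:=\lceil4/\delta^2\rceil$, and let $P(x)$ have entries $\max\{x_l-1/k,0\}$. For a mixed strategy $x$, the vector $P(x)$ has at most $k$ nonzero entries, and $\|x-P(x)\|^2\le1/k\le\delta^2/4$.

Define a continuous self-map of $S_1\times S_2\times[\mu,\bar\lambda]^2$ as follows. Given $(x,\lambda)$, solve (3.4) with $p^j=P(x^j)$. Return the two minimizers, together with the projections of $\lambda_i+\|\hat y^j-x^j\|-\sigma$ onto $[\mu,\bar\lambda]$. By Brouwer's theorem, this map has a fixed point.

At a fixed point, $d_i>\sigma$ would force $\lambda_i=\bar\lambda$. The first inequality of (3.7), which uses only $\|x^j-p^j\|\le\delta$, and (3.6) would then give $2(1-\theta)\le v_i\le1+\mu/2$, a contradiction. So either $d_i=\sigma$, or $d_i<\sigma$ and $\lambda_i=\mu$.

*Step 3: discretization.* The saddle operator of (3.4) is $\mu$-strongly monotone. If $p^j$ and $\lambda_i$ each move by at most $\beta$, the operator changes by at most $(3+\bar\lambda)\beta$. So the saddle point moves by at most $(3+\bar\lambda)\beta/\mu$.

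Take $\beta:=\mu\theta\sigma/(12+4\bar\lambda)$. Round the entries of the $p^j$ of Step 2 down to multiples of $\beta/k$, and round $\lambda_i-\mu$ down to a multiple of $\beta$. All the vectors involved move by at most $\theta\sigma/4$, so the rounded data satisfy (3.5).

There are $(m/\sigma\varepsilon)^{O(k)}$ grid points with $k$-sparse $p^1$ and $p^2$. For each one, compute $x$ and test Definition 2.1 by convex programming. The margin between $\varepsilon/2$ and $\varepsilon$ absorbs the numerical errors, since all worst costs are at least $\sigma/6$. □

## 4 Near optimality of the exponent

An instance of END-OF-LINE consists of Boolean circuits $\mathrm{Succ},\mathrm{Pred}:\{0,1\}^n\to\{0,1\}^n$ of total size $s\ge n$. There is an edge $u\to v$ if $\mathrm{Succ}(u)=v\ne u$ and $\mathrm{Pred}(v)=u$. The vertex $0^n$ has an outgoing edge and no incoming edge. A solution is another vertex with exactly one incident edge.

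ETH for PPAD [2] asserts that this problem requires time $2^{s/\operatorname{polylog}s}$. We reduce it to a game of the class considered in Theorem 3.2.

### 4.1 Encoding the line by small polytopes

We first make the steps of the line local, as in [18]. In a graph with in- and out-degrees at most one, call a vertex *inner* if it has both a predecessor and a successor, and an *end* otherwise.

**Lemma 4.1.** *An instance of size $s$ defines such a graph on a set of states $(c,b)\in\mathbb Z_{4B}\times\{0,1\}^{2B}$, where $B$ is a multiple of 3 and $s\le B=O(s)$. Every edge increases the counter $c$ by one, and the following hold.*

(a) *For each $c$, the inner states are described by conditions on at most three bits of $b$ each.*

(b) *The successor of an inner state arises by overwriting one bit with a function of at most two bits. The positions and the function depend only on $c$. The same holds for the predecessor.*

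(c) *One end $p_0$, which has no predecessor, is known. Every other end yields a solution.*

*All these descriptions are computable in polynomial time.*

*Proof.* Take a circuit of fan-in two with $B$ wires that computes $\mathrm{Succ}(u)$, $\mathrm{Pred}(u)$, and two bits telling whether $u$ has an incoming and an outgoing edge. Let $\omega(u)$ list the wire values in topological order, starting with $u$.

Replace each edge $u\to v$ by a path of $4B$ steps from $(\omega(u),0)$ to $(\omega(v),0)$, with the step number as counter. Each step writes one bit. The four phases are:

1. write $\omega(v)$ in the second half;
2. erase the first half from right to left;
3. copy $\omega(v)$ into the first half;
4. erase the second half.

At all times one half holds a complete wire vector, which can be checked gate by gate and contains the relevant edge bits. Each bit of the other half is zero, a copy of a bit of the complete half, or a function of two earlier bits. This gives (a) and (b). The ends are the states $(0,(\omega(u),0))$ for which $u$ has exactly one incident edge, which gives (c). □

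Fix an even constant $D\ge2$, and let $t$ be a positive integer with $K:=(2t)^D\le\sqrt s$. Let $\mathbb F$ be the field with $2^w$ elements, where $w:=\lceil2B/t^D\rceil$. Choose $H\subset H'\subset\mathbb F$ with $|H|=t$ and $|H'|=2t$.

Pad $b$ with zeros, add these zeros to the conditions in (a), and regard $b$ as a function $H^D\to\mathbb F$. Let $E(b)$ be its extension to $H'^D$ by a polynomial of degree less than $t$ in each variable. The map $E$ is $\mathbb F_2$-linear. We call the $K$ points of $H'^D$ *positions*.

For each counter $c$, a point $\zeta$ of the polytope $\mathcal P_c$ consists of the following probability distributions:

- for each axis-parallel line, a distribution on univariate polynomials of degree less than $t$;
- for each set of at most four positions, a distribution on the assignments that satisfy all conditions of (a) whose bits are stored at those positions.

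All these distributions must have the same marginal $\zeta_z^0$ at each position $z$. The description of $\mathcal P_c$ has size $2^{O(wt)}=2^{O(sK^{-1+1/D})}$.

By (b) and linearity, the symbol at $z$ in the encoding of the successor is a function of the symbols at $z$ and at three further positions. Let $\zeta_z^{1}$ be the distribution of this function under $\zeta$. Define $\zeta_z^{-1}$ in the same way for the predecessor. For $k\in\{-1,0,1\}$, put
$$e^k(\zeta):=K^{-1/2}\big(\zeta^k_z(\alpha)\big)_{z\in H'^D,\ \alpha\in\mathbb F}.$$
These vectors are linear in $\zeta$ and have norm at most one.

For a state $p=(c,b)$, let $e_p$ be the unit vector with entries $K^{-1/2}$ at the pairs $(z,E(b)_z)$. An inner state $p$ defines a deterministic point $\zeta_p\in\mathcal P_c$, and $e^k(\zeta_p)=e_{p+k}$. Here $p\pm1$ denote the neighbors of $p$.

**Lemma 4.2.** *Let $C:=6\cdot2^D$ and $\zeta\in\mathcal P_c$.*

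(a) *For every inner state $p$ with counter $c$, and each $k$,*
$$\|e^k(\zeta)-e_{p+k}\|\le C\big(1-\langle e^0(\zeta),e_p\rangle\big).$$

(b) *If $1-\|e^0(\zeta)\|^2\le1/C$, then the most likely symbols of the $\zeta^0_z$ encode an inner state $p$, and $\langle e^0(\zeta),e_p\rangle\ge\|e^0(\zeta)\|^2$.*

(c) *Distinct states with the same counter satisfy $\langle e_p,e_{p'}\rangle\le1-2^{-D}$.*

*Proof.* Two distinct polynomials on a line differ at more than half of its positions. Applying this in the $D$ directions gives (c).

For (a), let $\iota_z$ be the probability under $\zeta_z^0$ of a symbol other than that of $p$. Its average over all positions is $\iota:=1-\langle e^0(\zeta),e_p\rangle$. On a line, the probability of a wrong polynomial is at least each $\iota_z$ on that line, and at most twice their average. Applying this in the $D$ directions gives $\max_z\iota_z\le2^D\iota$. Hence $\zeta^k_z$ gives a wrong symbol with probability at most $4\cdot2^D\iota$, and (a) follows.

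For (b), repeat the argument with $\iota_z:=1-\|\zeta_z^0\|^2$, the probability that two independent samples differ. We get $\iota_z\le1/6$ for all $z$. On each line, two independent polynomials differ with probability at most $1/3$.

Thus the most likely symbol at $z$ has probability at least $1-\iota_z\ge5/6$. The most likely polynomial on a line has probability at least $2/3$, so it takes these symbols as its values. The symbols therefore form a word $E(b)$. On any four positions, this word has positive probability, so $b$ satisfies all the conditions of Lemma 4.1(a). Averaging the bound $1-\iota_z$ over $z$ gives the last assertion. □

### 4.2 A fixed point problem along the line

Regard the graph as a continuum whose edges have length one. Write $\pi+\theta$ for the point at signed distance $\theta$ from $\pi$, and identify points before $p_0$ with $p_0$. A point is *admissible* if it lies within $1/2$ of an inner state or of $p_0$.

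Fix a smooth even function $\psi:\mathbb R\to[0,1]$ such that

- $\psi$ vanishes outside $(-1,1)$;
- $\psi(\theta)^2+\psi(1-\theta)^2=1$ on $[0,1]$;
- $\psi^2\ge1/2$ on $[-1/2,1/2]$.

Let $\mathcal H$ be the orthogonal sum of $\mathbb R^2$ and of one copy of $\mathbb R^{H'^D\times\mathbb F}$ for each counter value. For $\zeta\in\mathcal P_c$ and $|\theta|\le1$, define
$$\gamma(\zeta,\theta):=\frac1{\sqrt2}\Big(\cos\frac{2\pi(c+\theta)}3,\ \sin\frac{2\pi(c+\theta)}3,\ \sum_{k=-1}^1\psi(\theta-k)\,e^k(\zeta)\Big),$$
where $e^k(\zeta)$ is placed in copy $c+k$. Only in this formula does $\pi$ denote the usual constant.

We replace each of the first two coordinates by $K$ equal coordinates scaled by $K^{-1/2}$. This is an isometry, and afterwards
$$\|\gamma\|\le1,\qquad\|\gamma\|_\infty\le K^{-1/2},\qquad\|\gamma\|_1\le2\sqrt K.\tag{4.1}$$

The formula $\gamma(p+\theta):=\gamma(\zeta_p,\theta)$ defines smooth curves on the unit sphere, indexed by the points of the graph. They satisfy $\|\gamma'\|\ge1$, and $\gamma'$ and $\gamma''$ are bounded by absolute constants. There is also $c_0>0$, depending only on $D$, such that
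$$\|\gamma(\pi)-\gamma(\pi')\|\ge c_0\min\{1,\operatorname{dist}(\pi,\pi')\}.\tag{4.2}$$
Indeed, if $p$ is a state nearest to $\pi$, then the corresponding component of $\gamma(\pi)$ is a multiple of $e_p$ of norm at least $1/2$. If $\gamma(\pi')$ is sufficiently close, Lemma 4.2(c) forces $\pi'$ to lie within distance one of $p$. Then $\operatorname{dist}(\pi,\pi')\le3/2$, and the circle coordinates give (4.2).

Let $\eta,\delta>0$, with $1/(2\delta)$ an integer. An *action* is a triple $(\zeta,\theta,h)$, where $\zeta$ lies in some $\mathcal P_c$, and $\theta\in[-1/2,1/2]$ and $h\in[0,1]$ are multiples of $\delta$. We also allow $\zeta=p_0$ with $\theta\ge0$, and put $\gamma(p_0,\theta'):=\gamma(p_0+\theta')$ for $|\theta'|\le1$.

Define two continuous piecewise linear functions. The function $\lambda(h)$ is $0$ on $[0,1/4]$ and $1$ on $[1/2,1]$, and is linear in between. The function $g(h)$ is $-1/2$ on $[0,1/2]$ and then rises linearly to $g(1)=1/2$. The *output* of an action and its *loss* against $\xi\in\mathcal H$ are
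$$\Phi:=(1-\lambda(h))\gamma(p_0)+\lambda(h)\,\gamma(\zeta,\theta+g(h)),$$
$$\ell:=\frac\eta2h^2-h\big(\langle\gamma(\zeta,\theta),\xi\rangle-1+\eta\big).$$
Thus $h$ measures how close $\xi$ is to the curve. As $h$ decreases, the output points forward, then backward, and finally to the start.

A *mixed action* $a$ assigns a probability and a point $\zeta$ to each choice of $c$ (or $p_0$), $\theta$ and $h$. We take as variables the probabilities and their products with the entries of $\zeta$. The mixed actions then form a polytope $\mathcal A$, on which the expected output $\Phi(a)$ and the expected loss $\ell(a,\xi)$ are linear in $a$.

**Lemma 4.3.** *There are $\eta,\delta>0$, depending only on $D$, with the following property. Suppose that*
$$\ell(a,\xi)\le\min_{a'\in\mathcal A}\ell(a',\xi)+\delta,\qquad\|\xi-\Phi(a)\|\le\delta.$$
*Then, for some action used by $a$, the most likely symbols encode an inner state adjacent to an end other than $p_0$.*

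*Proof.* Suppose not. Below, constants in $O(\cdot)$ depend only on $D$, and $\eta$ is small in terms of $D$. The symbol $o(1)$ denotes a quantity that tends to zero with $\delta$ for fixed $D$ and $\eta$, uniformly in the instance and in $t$.

Write $\kappa:=\langle\gamma(\zeta,\theta),\xi\rangle$, and let $\kappa^*$ be its maximum over all $\zeta$ and all real $\theta$ in the allowed range. Let $h^*$ be the projection of $(\kappa^*-1+\eta)/\eta$ onto $[0,1]$. We shall repeatedly use the following observation:

$(*)$ If $\xi=\gamma(\pi)+o(1)$ for an admissible $\pi$, then $h^*=1-o(1)$.

The loss of an action exceeds the minimum over real $\theta$ and $h$ by at least $\frac\eta2(h-h^*)^2+h(\kappa^*-\kappa)$. Restricting $\theta$ and $h$ to the grid raises the minimum by $O(\delta)$. By Markov's inequality, actions of total probability $1-o(1)$ satisfy
$$h=h^*+o(1),\qquad h(\kappa^*-\kappa)=o(1).$$
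Call these actions *good*. If $h^*\le1/4$, then $\xi=\gamma(p_0)+o(1)$, contrary to $(*)$. Hence $h^*>1/4$, and every good action has $\kappa=\kappa^*-o(1)\ge1-\eta$.

*Good actions are nearly deterministic.* Consider a good action with $\zeta\in\mathcal P_c$. Since $\|\xi\|\le1+\delta$, we have
$$\|\xi-\gamma(\zeta,\theta)\|=O(\sqrt\eta),\qquad\tfrac14\big(1-\|e^0(\zeta)\|^2\big)\le1-\|\gamma(\zeta,\theta)\|^2=O(\eta).$$
Lemma 4.2(b) gives an inner state $p$ with $\iota:=1-\langle e^0(\zeta),e_p\rangle=O(\eta)$. Put $\pi:=p+\theta$. By Lemma 4.2(a) and the definition of $\gamma$,
$$\|\gamma(\pi)-\gamma(\zeta,\theta)\|\le C\iota,\qquad\langle\gamma(\pi)-\gamma(\zeta,\theta),\gamma(\pi)\rangle\ge\iota/4.$$
In particular, $\|\xi-\gamma(\pi)\|=O(\sqrt\eta)$. Therefore
$$\kappa^*-\kappa\ge\langle\gamma(\pi)-\gamma(\zeta,\theta),\xi\rangle\ge\iota/4-C\iota\,O(\sqrt\eta)\ge\iota/8.$$
So $\iota=o(1)$. By Lemma 4.2(a), replacing $\zeta$ by $\zeta_p$ changes $\kappa$ and the output by $o(1)$. For a good action with $\zeta=p_0$, simply put $\pi:=p_0+\theta$.

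*Good actions nearly coincide.* By (4.2), the points $\pi$ of two good actions are joined by an admissible arc of length $O(\sqrt\eta)$. On this arc, the function $\langle\gamma,\xi\rangle$ has second derivative
$$-\|\gamma'\|^2+\langle\gamma'',\xi-\gamma\rangle\le-1/2.$$
Its value is at most $\kappa^*$ at the midpoint and is $\kappa^*-o(1)$ at both endpoints. Hence the arc has length $o(1)$. Fixing one such $\pi$, we obtain
$$\xi=(1-\lambda(h^*))\gamma(p_0)+\lambda(h^*)\,\gamma(\pi+g(h^*))+o(1).\tag{4.3}$$
The point $\pi+g(h^*)$ is admissible, because no end other than $p_0$ is adjacent to the state of a good action.

*Conclusion.* If $h^*\ge1/2$, then $\lambda(h^*)=1$, and $(*)$ gives $h^*=1-o(1)$. So $\xi=\gamma(\pi+1/2)+o(1)$. This contradicts (4.2) and $\|\xi-\gamma(\pi)\|=O(\sqrt\eta)$.

If $h^*<1/2$, then $g(h^*)=-1/2$. When $\pi$ is within $1/2$ of $p_0$, (4.3) gives $\xi=\gamma(p_0)+o(1)$, contrary to $(*)$. Otherwise both $p_0$ and $\pi-1/2$ are at distance at least $1/2$ from $\pi$. Then (4.2) and (4.3) give $\langle\gamma(\pi),\xi\rangle\le1-c_0^2/8+o(1)$, contrary to $\langle\gamma(\pi),\xi\rangle\ge1-\eta-o(1)$. □

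### 4.3 Construction of the game

We now let player 1 minimize the loss and let player 2 copy the output.

**Theorem 4.4.** *For each even $D\ge2$, there is $\varepsilon_0>0$ with the following property. Let an instance of END-OF-LIN E of size $s$, a number $K=(2t)^D\le\sqrt s$, and a rational $\sigma\in(0,1/2]$ be given. One can construct a two-person game of the form* (Q), *with exact nonnegative costs and radius $\sigma$, such that every $(\varepsilon,\varepsilon)$-equilibrium with*
$$\varepsilon=\frac{\varepsilon_0}{1+\sigma^2K}$$
*yields a solution of the instance. This holds for free sets and for truncated sets. The construction takes time $2^{O(sK^{-1+1/D})}$ times a polynomial in the encoding length of $\sigma$, and the solution is recovered in polynomial time from the game and the equilibrium.*

*Proof.* Take $\eta$ and $\delta$ from Lemma 4.3, and put
$$\delta_1:=\delta^2/20,\qquad R:=256\sigma K/\delta_1,\qquad r:=\lceil\sigma R/\delta_1\rceil.$$
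Write $\ell(a,\xi)=\ell_0(a)-\langle\Psi(a),\xi\rangle$. On $\mathcal A$, we have $0\le\ell_0\le1$, and both $\Phi$ and $\Psi$ obey the bounds (4.1). Their irrational coefficients are rounded toward zero with an exponentially small error, which the margins below absorb. Let $M$ be the number of coordinates of $a$, so that $\|a\|_1\le M$ on $\mathcal A$.

Both players have the same pure strategies:

- a distinguished strategy $*$;
- $r$ reserve strategies and one slack strategy;
- one strategy for each coordinate of $a$;
- two strategies for each coordinate of $\mathcal H$.

For a mixed strategy $x$, let $a(x)$ be $4M$ times its part in the third group. Let $\xi(x):=8\sqrt K(x^+-x^-)$, where $(x^+,x^-)$ is its part in the fourth group. Let $\mathcal X$ be the set of mixed strategies such that
$$x_*=0,\qquad\text{each reserve entry is }\tfrac1{2r},\qquad a(x)\in\mathcal A,\qquad\xi(x)=\Phi(a(x)).$$
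The last two groups need a mass of at most $1/4$ each, so every $a\in\mathcal A$ is represented in $\mathcal X$. The set $\mathcal X$ is cut out of the simplex by linear equations $Wx=0$. Define
$$f_1(x,y):=L\|Wx\|^2+\ell(a(x),\xi(y))+Ry_*+18,$$
$$f_2(y,x):=L\|Wy\|^2+\|\xi(y)\|^2-2\langle\xi(y),\xi(x)\rangle+Rx_*+18.$$
These costs have the form (Q), since the entries of all strategies and of their perturbations sum to one.

*Choice of $L$.* If a player's own strategy lies in $\mathcal X$, then (4.1) and $\|\xi(\cdot)\|_1\le8\sqrt K$ show that his cost is at least one against every mixed strategy.

By Hoffman's error bound, $\operatorname{dist}(x,\mathcal X)$ is at most $\|Wx\|$ times a constant with polynomially many bits. Let $g_i$ be the worst cost without the term in $L$. It is bounded and Lipschitz, again with constants of polynomially many bits. Here we use that an uncertainty set moves, in Hausdorff distance, by no more than its center does, as one sees by shrinking toward the new center.

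We can therefore choose $L$ with polynomially many bits so that two properties hold. Both costs are nonnegative at all mixed strategies. Moreover, projecting an $(\varepsilon,\varepsilon)$-equilibrium onto $\mathcal X\times\mathcal X$ changes $g_i$ by at most $\delta_1$, both at the equilibrium and at each unilateral deviation.

*Effect of the uncertainty.* Let both strategies lie in $\mathcal X$. The gradient of a player's cost in the opponent's strategy has entry $R$ at $*$. The rest of it is supported on the fourth group and has squared norm at most $512K$. So the worst cost exceeds the nominal cost by at most
$$\sigma\sqrt{R^2+512K}\le\sigma R+\delta_1.$$
On the other hand, moving the mass $\sigma(1+1/r)^{-1/2}$ evenly from the reserve strategies to $*$ is feasible for both kinds of sets. It raises the cost by at least $\sigma R-\delta_1$. Thus, on $\mathcal X\times\mathcal X$,
$$|g_i-f_i-\sigma R|\le\delta_1,\qquad g_i=O(1+\sigma^2K).\tag{4.4}$$

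*Recovery of a solution.* Let $(x,y)$ be the projection of an $(\varepsilon,\varepsilon)$-equilibrium. If $\varepsilon_0$ is small enough in terms of $D$, no deviation within $\mathcal X$ lowers $g_i$ by more than $3\delta_1$. By (4.4), none lowers $f_i$ by more than $5\delta_1$.

Player 2 can deviate to $x$, so $\|\xi(y)-\Phi(a(x))\|^2\le5\delta_1=\delta^2/4$. For player 1, the mixed action $a(x)$ minimizes $\ell(\cdot,\xi(y))$ to within $5\delta_1\le\delta/2$. Lemma 4.3 applies, and inspecting the actions of $a(x)$ yields a solution by Lemma 4.1(c). □

Thus we obtain the following counterpart of Theorem 3.2.

**Corollary 4.5.** *Assume ETH for PPAD, and let $\beta\in(0,1)$. Consider the games of Theorem 3.2, with either free or truncated sets.*

(a) *There is a constant $\varepsilon>0$ such that no algorithm computes an $(\varepsilon,\varepsilon)$-equilibrium for all $\sigma$ in time $2^{\operatorname{poly}(1/\sigma)}\,m^{O(\sigma^{-2+\beta})}\operatorname{poly}(|\mathcal G|)$.*

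(b) *For each fixed rational $\sigma\in(0,1/2]$, no algorithm computes an $(\varepsilon,\varepsilon)$-equilibrium for all $\varepsilon$ in time $2^{\operatorname{poly}(1/\varepsilon)}\,m^{O(\varepsilon^{-1+\beta})}\operatorname{poly}(|\mathcal G|)$.*

*Proof.* Fix an even $D>2/\beta$. In (a), apply Theorem 4.4 with $\sigma=K^{-1/2}$, so that $\varepsilon=\varepsilon_0/2$. In (b), we have $\varepsilon=\Theta(1/K)$. In both cases, the supposed algorithm solves END-OF-LINE in time
$$2^{K^{O(1)}}\cdot2^{O(sK^{1/D-\beta/2})}.$$
Taking $K$ of the order of a sufficiently small power of $s$ makes this $2^{O(s^{1-\beta'})}$ for some $\beta'>0$, contrary to the hypothesis. □

## 5 Concluding remarks

For a fixed number of players with nonnegative nominal costs, any fixed Euclidean uncertainty in the opponents' strategies gives a polynomial approximation scheme under Assumptions A and B. For two-person quadratic games with exact costs, the exponent $1/(\sigma^2\varepsilon)$ is nearly optimal under ETH for PPAD.

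The choice of norm matters. Suppose that truncated $\ell_1$ balls of radius $\sigma$ are used in a bimatrix game with entries in $[0,1]$. Then every worst cost is within $\sigma$ of the nominal cost, so the quasi-polynomial lower bound of [18] persists for small fixed $\sigma$.

Two questions remain open. The first is whether Corollary 4.5 holds for bimatrix games, since our construction uses the matrices $Q_i$ to impose linear constraints. The second is whether the exponent $1/\varepsilon$ can be attained when the costs are also uncertain, where we have proved only $1/\varepsilon^2$.
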